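\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\S}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\operatorname{\mathbb E}}
\newcommand{\epl}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
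\newcommand{\qs}{\widehat q_{\mathrm{sMC}}}
\newcommand{\qt}{\widehat q_{\mathrm{2sMC}}}

\title{Optimal variance bounds for stratified sampling\\ along a learned one-dimensional coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study stratified Monte Carlo estimators whose strata are defined by a learned scalar function of the inputs. For a neural active manifold with loss $\epl$, Geraci, Schiavazzi and Zanoni bounded the variance with $N$ samples and $S$ uniform strata by $2S\epl/N+L^2/(6S^2N)$, where $L$ is the Lipschitz constant of the latent surrogate. We first replace their analysis by an exact worst-case formula, which removes the factor $S$. We then remove the regularity assumptions. For every square-integrable model with variance $\sigma^2$ and every $\delta\in(0,1/2]$, an unbiased two-stage stratified estimator has variance at most $\eta/((1-\delta)N)+C\sigma^2/(\delta N)^3$. Here $C$ is universal, and $\eta\le\epl/2$ is the squared distance of the model from the monotone functions of a coordinate provided by the trained networks. Both terms have optimal order among all randomized algorithms, and the leading constant of the first is sharp. We also determine exactly which bounds of this form hold for strata fixed in advance, and we keep unbiasedness and optimal order when the latent distribution is only known through samples.
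\end{abstract}

\section{Introduction}

Estimating the mean response of an expensive simulation with random inputs is a basic task in uncertainty quantification. Given a model $\Q\colon\R^d\to\R$ and an input $X\sim\mu$, the goal is to approximate
\[
q=\Ex[\Q(X)]
\]
from $N$ evaluations of $\Q$. Throughout, we only assume that $\sigma^2=\Var[\Q(X)]$ is finite. Standard Monte Carlo has variance $\sigma^2/N$. Stratified sampling reduces this value, but Cartesian strata are of little use when $d$ is large.

A natural remedy is to stratify a scalar function of the input. For proportional allocation and increasingly fine strata, the rescaled variance then tends to the mean conditional variance of the model \cite[Lemma 4.1]{GHS99}; see \cite{ArC26} for an extension to neural stratification factors. Strata defined by a surrogate or a predictor are used in \cite{FMH24,KBN26}, and fine stratification of a sampled population is analyzed asymptotically in \cite{Cyt21}. Finite-sample results with many strata, such as \cite{CaM12}, rely on smoothness of the integrand.

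Our starting point is the work of Geraci, Schiavazzi and Zanoni \cite{GSZ25}, who stratify the latent variable of a neural active manifold (NeurAM) and relate the variance to the NeurAM loss $\epl$. Suppose that stratum $s$ has probability $\lambda_s$ and receives $N_s$ samples, and that the surrogate has variance $v_s$ on it. If the latent distribution function is invertible, their main result \cite[Theorem 2.5]{GSZ25} states that
\begin{equation}\label{eq:old}
\Var[\qs]\le 2\sum_{s=1}^S\frac{\lambda_s^2v_s}{N_s}+2\epl\sum_{s=1}^S\frac{\lambda_s}{N_s}.
\end{equation}
For uniform strata, proportional or optimal allocation, and a surrogate that is an $L$-Lipschitz function of the latent quantile, they deduce \cite[Corollary 2.6]{GSZ25}
\begin{equation}\label{eq:oldLip}
\Var[\qs]\le\frac{L^2}{6S^2N}+\frac{2S\epl}{N}.
\end{equation}
Whatever the choice of $S$, the right-hand side is at least of order $(L\epl)^{2/3}/N$. Moreover, $L$ is infinite already for the sum of two independent uniform inputs. Finally, the bound charges for the whole error of the surrogate, although the strata depend only on how the inputs are ordered.

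We address these three points by comparing the model with all monotone functions of the stratification variable. The closest earlier results concern integrands $[0,1]\to[0,1]$ that are exactly monotone. For this class, Novak \cite{Nov92} proved that the optimal randomized error has order $N^{-1}$ without adaptation and $N^{-3/2}$ with it, the latter being reached by a two-stage stratified method. Basak, Bect and Vazquez \cite{BBV22} showed that the best worst-case variance of a fixed stratification is $1/(4N^2)$. We borrow the two-stage principle from Novak. In our setting, however, the monotone part may be unbounded, and it is seen through an arbitrary square-integrable perturbation which also corrupts the first stage. Monotone recalibration of a predictor is also used for mean estimation in \cite{vdL26}, where its asymptotic efficiency is studied for a given labeled sample.

Let $\eta$ be the squared $L^2$ distance of $\Q$ from the monotone functions of the stratification variable. A NeurAM with loss $\epl$ always provides a variable for which $\eta\le\epl/2$. Our contributions are the following.
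\begin{itemize}[leftmargin=*]
\item We compute the exact worst-case variance for a given surrogate error, for all strata and allocations (Theorem \ref{thm:exact}). The last sum in \eqref{eq:old} becomes a maximum, and \eqref{eq:oldLip} becomes $(\sqrt\epl+L/(\sqrt{12}S))^2/N$ for the same estimator.
\item We characterize the guarantees that fixed strata can offer without smoothness (Theorem \ref{thm:fixed}). For monotone models the best possible variance is exactly $\sigma^2\sin^2(\pi/(2N))$.
\item Our main result (Theorem \ref{thm:main}) is an unbiased two-stage stratified estimator such that, for every square-integrable model in any dimension,
\[
\Var[\qt]\le\frac{\eta}{(1-\delta)N}+\frac{C\sigma^2}{(\delta N)^3}.
\]
\item If the latent distribution is estimated from $K$ inputs, the estimators remain exactly unbiased and the bounds increase by at most $\sigma^2/K$ (Proposition \ref{pro:K}).
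\item No randomized algorithm improves the order of any of these three terms, or the leading constant of the first (Proposition \ref{pro:lower}).
\end{itemize}

\paragraph{Outline} Section \ref{sec:method} contains the setting, the analysis of fixed strata, and the two-stage algorithm. In Section \ref{sec:K} we pass to empirical distributions, and in Section \ref{sec:lower} we prove the lower bounds. Section \ref{sec:conclusion} lists some remaining questions.

\section{Stratified sampling along a learned coordinate}\label{sec:method}

Let $\Z\colon\R^d\to\R$ be a measurable function that is cheap to evaluate, which we call the \emph{score}. Let $\F$ be the distribution function of $\Z(X)$ and $\F^{-1}$ its generalized inverse. We fix a random variable $U$, defined jointly with $X$, such that
\begin{equation}\label{eq:U}
U\sim\mathcal U([0,1])\qquad\text{and}\qquad \Z(X)=\F^{-1}(U)\quad\text{almost surely}.
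\end{equation}
If $\F$ is continuous, then $U=\F(\Z(X))$. In general, one can draw $U$ uniformly between $\F(\Z(X)-)$ and $\F(\Z(X))$. Our upper bounds use nothing but \eqref{eq:U}. In the sharpness statements we take $\F$ continuous, so that every function of $U$ is a model.

Given $0=a_0<\dots<a_S=1$, let $A_s=(a_{s-1},a_s)$ and $\lambda_s=a_s-a_{s-1}$. For positive integers $N_s$ with sum $N$, draw independent samples $x^{(s)}_i$ from the law of $X$ given $U\in A_s$. The stratified estimator is unbiased, and
\begin{equation}\label{eq:sMC}
\qs=\sum_{s=1}^S\frac{\lambda_s}{N_s}\sum_{i=1}^{N_s}\Q(x_i^{(s)}),\qquad
\Var[\qs]=\sum_{s=1}^S\frac{\lambda_s^2}{N_s}\Var[\Q(X)\mid U\in A_s].
\end{equation}
Under the proportional allocation $N_s=\lambda_sN$, the variance is at most $\sigma^2/N$.

\subsection{Scores obtained from NeurAM}

A NeurAM consists of an encoder $\E\colon\R^d\to\R$, a decoder $\D\colon\R\to\R^d$ and a latent surrogate $\S\colon\R\to\R$. Writing $\widetilde X=\D(\E(X))$, its loss is \cite{GSZ25}
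\begin{equation}\label{eq:loss}
\epl=\Ex\big[(\Q(X)-\S(\E(\widetilde X)))^2\big]+\Ex\big[(\Q(X)-\S(\E(X)))^2\big]+\Ex\big[|\widetilde X-\D(\E(\widetilde X))|^2\big],
\end{equation}
which we assume to be finite. The strata of \cite{GSZ25} correspond to $\Z=\E$. We also consider the score
\[
\overline\Q=\tfrac12\,(\S+\S\circ\E\circ\D)\circ\E,
\]
which is a function of the same latent variable and requires no further training.

For $g\in L^2(0,1)$ we use the notation
\[
\eta_g=\Ex[(\Q(X)-g(U))^2],\qquad \sigma_g^2=\Var[g(U)],\qquad v_s=\Var[g(U)\mid U\in A_s].
\]
The quality of the score is measured by
\begin{equation}\label{eq:eta}
\eta=\inf\big\{\Ex[(\Q(X)-h(\Z(X)))^2]\colon h\colon\R\to\R\text{ monotone},\ h(\Z(X))\in L^2\big\}.
\end{equation}

\begin{lemma}\label{lem:eta}
The following statements hold.
\begin{enumerate}
\item We always have $\eta\le\sigma^2$. If $\Z=\overline\Q$, then $\eta\le\epl/2$. If $\Z=\E$ and $\S$ is monotone, then $\eta\le\epl$.
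\item For all $C_1,C_2\ge0$, the infimum of $C_1\sigma_g^2+C_2\eta_g$ over monotone $g\in L^2(0,1)$ is at most $C_1\sigma^2+C_2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $h=q$, $h(z)=z$ and $h=\S$, respectively. In the second case, convexity shows that $\Ex[(\Q(X)-\overline\Q(X))^2]$ is at most the average of the first two terms of \eqref{eq:loss}.

For (ii), let $h$ be admissible in \eqref{eq:eta}, and project $\Q(X)$ orthogonally onto the span of $1$ and $h(\Z(X))$. By \eqref{eq:U}, the projection is $g(U)$ for a monotone $g$. It satisfies $\sigma_g^2\le\sigma^2$ and $\eta_g\le\Ex[(\Q(X)-h(\Z(X)))^2]$, and we conclude by taking the infimum over $h$.
\end{proof}

\subsection{Worst-case analysis of the variance}

We begin with the sharp form of \eqref{eq:old}. We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
\frac{(x+y)^2}{u+w}\le\frac{x^2}u+\frac{y^2}w,\qquad u,w>0,
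\end{equation}
where equality holds if $x/u=y/w$.

\begin{theorem}\label{thm:exact}
Fix the strata, the allocation, a function $g\in L^2(0,1)$ and $\zeta\ge0$, and let $\nu_*=\min_sN_s/\lambda_s$. Every model with $\eta_g\le\zeta$ satisfies
\begin{equation}\label{eq:exact}
\Var[\qs]\le\inf_{0<\nu<\nu_*}\left\{\frac\zeta\nu+\sum_{s=1}^S\frac{\lambda_s^2v_s}{N_s-\nu\lambda_s}\right\}.
\end{equation}
If $\F$ is continuous, then equality holds for at least one such model.
\end{theorem}
\begin{proof}
Let $\zeta_s=\Ex[(\Q(X)-g(U))^2\one_{A_s}(U)]$. The triangle inequality for standard deviations and \eqref{eq:CS} give
\[
\frac{\lambda_s^2}{N_s}\Var[\Q(X)\mid U\in A_s]\le\lambda_s^2\,\frac{(\sqrt{v_s}+\sqrt{\zeta_s/\lambda_s})^2}{(N_s-\nu\lambda_s)+\nu\lambda_s}\le\frac{\lambda_s^2v_s}{N_s-\nu\lambda_s}+\frac{\zeta_s}\nu.
\]
Summing over $s$ proves \eqref{eq:exact}.

If $\zeta=0$, equality holds for the model $g(U)$, by letting $\nu\to0$. Suppose that $\zeta>0$. Let $g_s$ be the mean of $g$ on $A_s$, and define
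\[
\Q_\nu(X)=g(U)+\sum_{s\colon v_s>0}c_s(\nu)\,(g(U)-g_s)\one_{A_s}(U),\qquad c_s(\nu)=\frac{\nu\lambda_s}{N_s-\nu\lambda_s}.
\]
For this model both inequalities above are equalities, and $\eta_g$ equals $\Phi(\nu)=\sum_{s\colon v_s>0}c_s(\nu)^2\lambda_sv_s$. If $\Phi(\nu)=\zeta$ for some $\nu\in(0,\nu_*)$, we are done.

Otherwise $\Phi<\zeta$ on $(0,\nu_*)$, since $\Phi$ is continuous and $\Phi(0)=0$. Then $v_s=0$ on every stratum with $N_s=\nu_*\lambda_s$, so that $\Q_{\nu_*}$ is well defined and constant on these strata. Add to it a function of $U$ that is supported on one of them and has mean zero and second moment $\zeta-\Phi(\nu_*)$. The new model has $\eta_g=\zeta$, and the variance \eqref{eq:sMC} increases by $(\zeta-\Phi(\nu_*))/\nu_*$. It therefore equals the limit of the expression in braces in \eqref{eq:exact} as $\nu\to\nu_*$.
\end{proof}

The parameter $1/\nu$ is the usual Lagrange multiplier for maximizing a quadratic function on a ball. The formula says that $\nu$ proportionally allocated samples pay for the error of the surrogate, while the remaining ones pay for its variation within the strata.

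\begin{corollary}\label{cor:exact}
Let $\Z=\E$ and $g=\S\circ\F^{-1}$. Then
\[
\Var[\qs]\le2\sum_{s=1}^S\frac{\lambda_s^2v_s}{N_s}+2\epl\max_s\frac{\lambda_s}{N_s}.
\]
Under proportional allocation, $\Var[\qs]\le\big(\sqrt\epl+(\sum_s\lambda_sv_s)^{1/2}\big)^2/N$. If in addition the strata are uniform and $g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:newLip}
\Var[\qs]\le\frac1N\left(\sqrt\epl+\frac{L}{\sqrt{12}\,S}\right)^2.
\end{equation}
\end{corollary}
\begin{proof}
We have $\eta_g\le\epl$, and the first bound is \eqref{eq:exact} with $\nu=\nu_*/2$. Under proportional allocation the expression in braces is $\epl/\nu+\sum_s\lambda_sv_s/(N-\nu)$, whose infimum over $(0,N)$ is the second bound. In the Lipschitz case, $v_s\le L^2\Var[U\mid U\in A_s]=L^2/(12S^2)$.
\end{proof}

\begin{remark}
The last two bounds also hold for the optimal allocation, whose variance is no larger. Since \eqref{eq:newLip} decreases with $S$, the choice $S=N$ is allowed and gives the order $\epl/N+L^2/N^3$. Hence the restriction on the number of strata in \cite[Remark 2.7]{GSZ25} is not needed.
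\end{remark}

\begin{example}
In \cite[Example 2.4]{GSZ25} one has $\Q(x)=\E(x)=x_1+x_2$, $\S(z)=z$ and $\mu=\mathcal U([-1,1]^2)$. Then $g(u)=\sqrt{8u}-2$ for $u\le1/2$, so $L=\infty$. The same happens whenever $\S(\E(X))$ is unbounded. In these cases neither \eqref{eq:oldLip} nor \eqref{eq:newLip} gives any information.
\end{example}

\subsection{Fixed strata without smoothness assumptions}

We now replace the Lipschitz constant by the standard deviation. Let $\theta_s=\arcsin\sqrt{a_s}$, and define
\begin{equation}\label{eq:kappa}
\kappa_s=\sin^2(\theta_s-\theta_{s-1})=\frac{\lambda_s^2}{\big(\sqrt{a_s(1-a_{s-1})}+\sqrt{a_{s-1}(1-a_s)}\big)^2}.
\end{equation}

\begin{lemma}\label{lem:monotone}
Every monotone $g\in L^2(0,1)$ satisfies
\[
\sum_{s=1}^S\frac{\lambda_s^2v_s}{\kappa_s}\le\sigma_g^2.
\]
Moreover, the supremum of $\lambda_s^2v_s/\sigma_g^2$ over the functions $g=\one_{(t,1)}$ with $t\in A_s$ is $\kappa_s$.
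\end{lemma}
\begin{proof}
We may assume that $g$ is nondecreasing. Write $A_s=(a,b)$ and $\varphi=\theta_s-\theta_{s-1}$. Expressing the increments of $g$ through its Stieltjes measure, Tonelli's theorem gives Hoeffding's covariance identity
\begin{equation}\label{eq:Hoeffding}
\lambda_s^2v_s=\iint_{a<x<y<b}(g(y)-g(x))^2\dd x\dd y=\iint_{A_s^2}(u\wedge t-a)(b-u\vee t)\dd g(u)\dd g(t).
\end{equation}
Since $\sin^2\varphi=a+b-2\sqrt{ab}\cos\varphi$, comparing coefficients in $t$ shows that
\begin{equation}\label{eq:square}
\kappa_s\,t(1-t)-(t-a)(b-t)=(t\cos\varphi-\sqrt{ab})^2.
\end{equation}
Therefore, for $a<u\le t<b$,
\[
\frac{(u-a)(b-t)}{u(1-t)}\le\frac{(t-a)(b-t)}{t(1-t)}\le\kappa_s.
\]
It follows that $\lambda_s^2v_s/\kappa_s\le\iint_{A_s^2}(u\wedge t)(1-u\vee t)\dd g(u)\dd g(t)$. The squares $A_s^2$ are disjoint, the integrand is nonnegative, and its integral over $(0,1)^2$ is $\sigma_g^2$ by \eqref{eq:Hoeffding} with $(a,b)=(0,1)$. This proves the inequality.

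For $g=\one_{(t,1)}$ we have $\lambda_s^2v_s/\sigma_g^2=(t-a)(b-t)/(t(1-t))$. If $0<a<b<1$, the square in \eqref{eq:square} vanishes when $t/(1-t)=\tan\theta_{s-1}\tan\theta_s$, and this point lies in $A_s$. If $a=0$, the ratio tends to $b=\kappa_s$ as $t\to0$. The case $b=1$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $C_1,C_2>0$. If
\begin{equation}\label{eq:condition}
\frac{\kappa_s}{C_1}+\frac{\lambda_s}{C_2}\le N_s\qquad\text{for all }s=1,\dots,S,
\end{equation}
then $\Var[\qs]\le C_1\sigma_g^2+C_2\eta_g$ for every square-integrable model and every monotone $g\in L^2(0,1)$. If $\F$ is continuous, then \eqref{eq:condition} is also necessary.
\end{theorem}
\begin{proof}
Under \eqref{eq:condition}, the choice $\nu=1/C_2$ gives $N_s-\nu\lambda_s\ge\kappa_s/C_1>0$. The bound then follows from Theorem \ref{thm:exact} and Lemma \ref{lem:monotone}.

Conversely, let $g=\one_{(t,1)}$ with $t\in A_s$, let $g_s$ be its mean on $A_s$, and set $\kappa=\lambda_s^2v_s/\sigma_g^2$. Apply the bound to the model $g(U)+c\,(g(U)-g_s)\one_{A_s}(U)$ with $c=C_1\lambda_s/(C_2\kappa)$. After dividing by $\lambda_s^2v_s$, we obtain
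\[
\frac{(1+c)^2}{N_s}\le\frac{C_1}\kappa+\frac{C_2c^2}{\lambda_s}=\frac{C_1}\kappa(1+c).
\]
Hence $N_s\ge\kappa/C_1+\lambda_s/C_2$, and $\kappa$ can be taken arbitrarily close to $\kappa_s$ by Lemma \ref{lem:monotone}.
\end{proof}

\begin{corollary}\label{cor:fixed}
For $\delta\in(0,1]$, take $S=N$ and $N_s=1$, and define $a_s$ by
\[
(1-\delta)\,a_s+\frac{2\delta}\pi\arcsin\sqrt{a_s}=\frac sN.
\]
\begin{enumerate}
\item If $\delta<1$, then every square-integrable model satisfies
\[
\Var[\qs]\le\frac\eta{(1-\delta)N}+\frac{\pi^2\sigma^2}{4(\delta N)^2}.
\]
\item Let $\F$ be continuous, and consider the supremum of $\Var[\qs]/\sigma^2$ over the nonconstant models that are monotone functions of $U$. Its minimum over all partitions into intervals and all allocations is $\sin^2(\pi/(2N))$, and is attained by the above strata with $\delta=1$. For every proportional allocation the supremum is $1/N$.
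\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $C_1=\pi^2/(2\delta N)^2$, $C_2=1/((1-\delta)N)$ and $y_s=2\delta N(\theta_s-\theta_{s-1})/\pi$. By construction $y_s+\lambda_s/C_2=1$, and thus $\kappa_s/C_1\le y_s^2\le y_s$. So \eqref{eq:condition} holds, and Lemma \ref{lem:eta}(ii) gives the claim.

For (ii), Lemma \ref{lem:monotone} shows that the supremum is $\max_s\kappa_s/N_s$. Let $\varphi=\pi/(2N)$. The increments of $\theta_s$ sum to $N\varphi$, so some stratum has $N_s\varphi\le\theta_s-\theta_{s-1}\le\pi/2$. The function $\sin^2$ is superadditive on $[0,\pi/2]$, because $\sin^2(x+y)-\sin^2x-\sin^2y=2\sin x\sin y\cos(x+y)$. Hence $\kappa_s\ge N_s\sin^2\varphi$ on that stratum. For $\delta=1$, equality holds on all strata. Finally, $\kappa_1=\lambda_1$, so a proportional allocation has $\kappa_1/N_1=1/N$, and its variance never exceeds $\sigma^2/N$.
\end{proof}

Thus, in the worst case, uniform strata with proportional allocation give no gain over standard Monte Carlo even when the loss vanishes. Without smoothness, the ends of the unit interval must be sampled more densely.

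\subsection{A two-stage algorithm with optimal variance}

Corollary \ref{cor:fixed} gives $N^{-2}$, whereas a Lipschitz surrogate gives $N^{-3}$. To recover the faster rate, we use a pilot sample to find where the model varies. Fix integers $n\ge3$ and $k\ge11$ and a real number $\nu>0$. Divide $(0,1)$ into $2n$ \emph{cells} $I_j=(t_{j-1},t_j)$, where
\[
t_j=\frac{j^3}{2n^3},\qquad t_{2n-j}=1-t_j,\qquad j=0,\dots,n.
\]
Their lengths are $\ell_j=\ell_{2n+1-j}=p_j/(2n^3)$ for $1\le j\le n$, with $p_j=3j^2-3j+1$. Let $J=\{2,\dots,2n-1\}$ index the interior cells, and set
\[
\omega_j=\frac{\ell_j}{\sqrt{\nu\ell_j+k}}\quad\text{for }j\in J,\qquad \omega_j=0\quad\text{for }j\notin J.
\]
The estimator is defined in Algorithm \ref{alg:two}. It does not need to know $\sigma$, $\eta$, or any monotone approximation of the model.

\begin{algorithm}[ht]
\caption{Two-stage stratified Monte Carlo estimator}\label{alg:two}
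\textbf{Input:} Model $\Q$, distribution $\mu$, score $\Z$, parameters $n,k,\nu$\\
\textbf{Output:} Estimator $\qt$ of $q$
\begin{enumerate}[label=\arabic*:]
\item For $j=1,\dots,2n$, draw $k$ independent samples of $(X,U)$ given $U\in I_j$, and let $Y_j$ be the average of $\Q(X)$ over them.
\item For $j\in J$ compute $\Delta_j=\omega_j|Y_{j+1}-Y_{j-1}|$, and let $\tau=\frac1{2n}\sum_{j\in J}\Delta_j$.
\item For $j\in J$, split $I_j$ into $m_j=\lceil\nu\ell_j+k+k\Delta_j/\tau\rceil$ strata of equal length, where $0/0=0$.
\item Split $I_1$ into $\lceil\nu\ell_1+kn\rceil$ strata on which $\Psi(t)=\nu t+kn(t/\ell_1)^{1/3}$ has equal increments. Split $I_{2n}$ by reflection about $1/2$.
\item Draw one new sample in each stratum, and return the estimator \eqref{eq:sMC}.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pro:two}
Algorithm \ref{alg:two} evaluates the model at most $\nu+9kn$ times and is unbiased. For every square-integrable model and every monotone $g\in L^2(0,1)$,
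\[
\Var[\qt]\le\left(1+\frac{11}{k^2}\right)\frac{\eta_g}\nu+\frac{44\,\sigma_g^2}{\sqrt{\nu k^3n^5}}.
\]
\end{proposition}
\begin{proof}
The pilot uses $2kn$ evaluations. Since $\sum_{j\in J}\Delta_j/\tau\le2n$, there are at most $\nu+6kn+2n$ strata, which proves the bound on the cost. Given the pilot, the estimator has mean $q$. Hence it is unbiased, and its variance is the expectation of its conditional variance.

The strata do not change if $\Q$ changes sign or is shifted by a constant. Applying the same operations to $g$, we may assume that $g$ is nondecreasing and has mean zero.

\emph{Step 1: decomposition.} Let $r=\Q(X)-g(U)$, $r_j=\Ex[r\mid U\in I_j]$ and $\beta=\sum_j\ell_jr_j^2$. Each stratum lies in one cell, so $\widetilde g=g+\sum_jr_j\one_{I_j}$ has the same variances $v_s$ as $g$, while $\eta_{\widetilde g}=\eta_g-\beta$. Every stratum satisfies $\nu\lambda_s<1$, because $m_j>\nu\ell_j$ and the increments of $\Psi$ are at most one. Theorem \ref{thm:exact} applied to $\widetilde g$ gives
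\begin{equation}\label{eq:decomposition}
\Var[\qt\mid\text{pilot}]\le\frac{\eta_g-\beta}\nu+T_{\rm end}+T_{\rm int},
\end{equation}
where $T_{\rm end}$ and $T_{\rm int}$ are the sums of $\lambda_s^2v_s/(1-\nu\lambda_s)$ over the strata in $I_1\cup I_{2n}$ and in the interior cells, respectively. The term $-\beta/\nu$ will compensate for the systematic part of the pilot error.

\emph{Step 2: the end cells.} Let $A_s=(a,b)\subset I_1$ and $P=kn\ell_1^{-1/3}$, so that $P^3=2k^3n^6$. By concavity of the cube root and the definition of the strata,
\[
y:=\frac{P\lambda_s}{3b^{2/3}}\le P(b^{1/3}-a^{1/3})\le1-\nu\lambda_s.
\]
As $b\le1/2$, the denominator in \eqref{eq:kappa} is at least $a+b-2ab\ge b$. Using $\lambda_s\le1/\nu$ and $y^{3/2}\le y$, we find
\[
\kappa_s\le\frac{\lambda_s^2}b=\sqrt{\lambda_s}\left(\frac{3y}P\right)^{3/2}\le\sqrt{\frac{27}{2\nu k^3n^6}}\,(1-\nu\lambda_s).
\]
The same estimate holds in $I_{2n}$, since \eqref{eq:kappa} is invariant under reflection. Lemma \ref{lem:monotone} and $n\ge3$ now yield
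\begin{equation}\label{eq:end}
T_{\rm end}\le\frac{3\sigma_g^2}{\sqrt{\nu k^3n^5}}.
\end{equation}

\emph{Step 3: the interior cells.} Let $G_j$ be the average of $g(U)$ over the pilot samples in $I_j$, and let $R_j=Y_j-G_j$. For $j\in J$ define
\[
H_j=\omega_j(G_{j+1}-G_{j-1})\ge0,\qquad W_j=\omega_j|R_{j+1}-R_{j-1}|,
\]
so that $|H_j-\Delta_j|\le W_j$. By monotonicity, the oscillations of $g$ on the strata of $I_j$ add up to at most $G_{j+1}-G_{j-1}$. A variance is at most a quarter of the squared oscillation, so the corresponding $v_s$ add up to at most $(G_{j+1}-G_{j-1})^2/4$. On these strata,
\[
\frac{\lambda_s^2}{1-\nu\lambda_s}=\frac{\ell_j^2}{m_j(m_j-\nu\ell_j)}\le\frac{\omega_j^2}{k(1+\Delta_j/\tau)}.
\]
Consequently,
\[
4k\,T_{\rm int}\le\sum_{j\in J}\frac{(W_j+\Delta_j)^2}{1+\Delta_j/\tau}\le\sum_{j\in J}(W_j^2+\tau\Delta_j)=\sum_{j\in J}W_j^2+2n\tau^2,
\]
where the second inequality is \eqref{eq:CS} for the terms with $\Delta_j>0$ and is trivial for the others. Let $H=\sum_{j\in J}H_j$. From $2n\tau\le H+\sum_{j\in J}W_j$ we get $2n\tau^2\le H^2/n+2\sum_{j\in J}W_j^2$, and therefore
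\begin{equation}\label{eq:int}
T_{\rm int}\le\frac3{4k}\sum_{j\in J}W_j^2+\frac{H^2}{4kn}.
\end{equation}

\emph{Step 4: the pilot error.} The interior cells adjacent to a cell $I_i$ have total length at most $7\ell_i$. Indeed, $p_2=7p_1$, and $p_{i-1}+p_{i+1}=2p_i+6\le3p_i$ for $i\ge2$; for $i=n$ we also use $\ell_{n+1}=\ell_n\le p_{n+1}/(2n^3)$, and the cases $i>n$ are symmetric. Since $\omega_j^2\le\ell_j/\nu$,
\[
\sum_{j\in J}W_j^2\le\frac2\nu\sum_{j\in J}\ell_j(R_{j-1}^2+R_{j+1}^2)\le\frac{14}\nu\sum_{i=1}^{2n}\ell_iR_i^2.
\]
Now $\Ex[R_i^2]=r_i^2+\Var[r\mid U\in I_i]/k$, which gives
\begin{equation}\label{eq:W}
\Ex\Big[\sum_{j\in J}W_j^2\Big]\le\frac{14}\nu\left(\beta+\frac{\eta_g}k\right).
\end{equation}

\emph{Step 5: the monotone part.} Summation by parts gives $H=\sum_{i=1}^{2n}c_iG_i$ with $c_i=\omega_{i-1}-\omega_{i+1}$, and $|c_i|=|c_{2n+1-i}|$. We claim that
\begin{equation}\label{eq:c}
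\frac{c_i^2}{\ell_i}\le\frac{26}{n^3}\cdot\frac1{k+\nu i^2/(4n^3)},\qquad i=1,\dots,n.
\end{equation}
For $i=1,2$ we have $c_i=-\omega_{i+1}$, and \eqref{eq:c} follows from $(p_1,p_2,p_3)=(1,7,19)$, which gives $p_{i+1}^2/p_i\le52$. For $3\le i\le n$, note that the derivative of $\ell\mapsto\ell/\sqrt{\nu\ell+k}$ lies between $0$ and $1/\sqrt{\nu\ell+k}$. Hence
\[
c_i^2\le\frac{(\ell_{i+1}-\ell_{i-1})^2}{k+\nu\ell_{i-1}},\qquad 0\le\ell_{i+1}-\ell_{i-1}\le\frac{12i-6}{2n^3},
\]
and \eqref{eq:c} follows from $(12i-6)^2\le48p_i$ and $p_{i-1}\ge i^2/2$.

By Jensen's inequality, $\sum_i\ell_i\Ex[G_i^2]\le\Ex[g(U)^2]=\sigma_g^2$. The Cauchy--Schwarz inequality and \eqref{eq:c} then give
\begin{equation}\label{eq:H}
\Ex[H^2]\le\sigma_g^2\sum_{i=1}^{2n}\frac{c_i^2}{\ell_i}\le\frac{52\,\sigma_g^2}{n^3}\int_0^\infty\frac{\dd x}{k+\nu x^2/(4n^3)}=\frac{52\pi\,\sigma_g^2}{\sqrt{\nu kn^3}}.
\end{equation}

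Taking expectations in \eqref{eq:decomposition} and using \eqref{eq:end}, \eqref{eq:int}, \eqref{eq:W} and \eqref{eq:H}, we arrive at
\[
\Var[\qt]\le\frac{\eta_g-\beta}\nu+\frac{21}{2k\nu}\left(\beta+\frac{\eta_g}k\right)+\frac{(3+13\pi)\sigma_g^2}{\sqrt{\nu k^3n^5}}.
\]
The coefficient of $\beta$ is negative because $k\ge11$, and $3+13\pi<44$, so the proof is complete.
\end{proof}

It remains to choose the parameters. For a budget $N\ge1$ and $\delta\in(0,1/2]$, let
\begin{equation}\label{eq:parameters}
\nu=\left(1-\frac\delta2\right)N,\qquad k=\left\lceil\frac8{\sqrt\delta}\right\rceil,\qquad n=\left\lfloor\frac{\delta N}{18k}\right\rfloor.
\end{equation}
If $n<3$, we skip the pilot and let $\qt$ be the estimator \eqref{eq:sMC} with $N$ uniform strata. We can now state our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every dimension, input distribution, score and square-integrable model, the estimator $\qt$ with parameters \eqref{eq:parameters} evaluates the model at most $N$ times, is unbiased, and satisfies
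\[
\Var[\qt]\le\frac\eta{(1-\delta)N}+\frac{C\sigma^2}{(\delta N)^3}.
\]
In particular, for any NeurAM with loss $\epl$, the score $\Z=\overline\Q$ gives
\begin{equation}\label{eq:mainloss}
\Var[\qt]\le\frac\epl{2(1-\delta)N}+\frac{C\sigma^2}{(\delta N)^3}.
\end{equation}
\end{theorem}
\begin{proof}
Note that $11\le k\le9/\sqrt\delta$. If $n<3$, then $\delta N<54k$, so $\delta^3N^2\le486^2$. In this case the variance is at most $\sigma^2/N\le486^2\sigma^2/(\delta N)^3$.

If $n\ge3$, then $\delta N/24\le kn\le\delta N/18$, and the cost is at most $\nu+9kn\le N$. Moreover,
\[
\left(1+\frac{11}{k^2}\right)\frac1\nu\le\frac{1+\delta/2}{(1-\delta/2)N}\le\frac1{(1-\delta)N},\qquad
\nu k^3n^5=\frac{\nu(kn)^5}{k^2}\ge\frac{(\delta N)^6}{108\cdot24^5}.
\]
Both bounds follow from Proposition \ref{pro:two} and Lemma \ref{lem:eta}, with $C=44\sqrt{108\cdot24^5}$.
\end{proof}

\begin{remark}
If the mean of $\overline\Q$ is known exactly, using $\overline\Q$ as a control variate also gives variance at most $\epl/(2N)$. The advantage of Theorem \ref{thm:main} is that $\eta$ can be much smaller than $\epl$. For instance, if $\Q$ is an unknown monotone function of the score, then $\eta=0$ however large the loss is. The variance is then $\mathcal O(\sigma^2/N^3)$, even when that function is discontinuous or unbounded, whereas a fixed inexact control variate with independent samples gives order $1/N$.
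\end{remark}

\section{Application to empirical distributions}\label{sec:K}

The bound \eqref{eq:old} assumes that $\F$ is known. The implementation in \cite{GSZ25} estimates it from $K$ inputs, which introduces a bias. This bias disappears if the model is evaluated on those same inputs, as in Neyman's double sampling \cite{Ney38}.

Draw $x_1,\dots,x_K$ independently from $\mu$, let $\mu_K$ be their empirical measure, and sort them so that $\Z(x_{(1)})\le\dots\le\Z(x_{(K)})$. To sample from an interval $A\subset(0,1)$, draw $u$ uniformly in $A$ and return $x_{(\lceil Ku\rceil)}$. No rejection step is needed, and the score is evaluated exactly $K$ times.

\begin{proposition}\label{pro:K}
Consider the estimator of Corollary \ref{cor:fixed}(i) or of Theorem \ref{thm:main}, and write its variance bound as $C_1\sigma^2+C_2\eta$. The estimator $\widehat q_K$ obtained with the above sampling rule is unbiased for every $K\ge1$, and
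\[
\Var[\widehat q_K]\le\frac{\sigma^2}K+\left(1-\frac1K\right)(C_1\sigma^2+C_2\eta).
\]
\end{proposition}
\begin{proof}
Given the $K$ inputs, the pair $(x_{(\lceil KU\rceil)},U)$ satisfies \eqref{eq:U} for the distribution $\mu_K$. Let $q_K$, $\sigma_K^2$ and $\eta_K$ be the quantities $q$, $\sigma^2$ and $\eta$ computed under $\mu_K$. Then $\widehat q_K$ has conditional mean $q_K$ and conditional variance at most $C_1\sigma_K^2+C_2\eta_K$. We have $\Ex[q_K]=q$, $\Var[q_K]=\sigma^2/K$ and $\Ex[\sigma_K^2]=(1-1/K)\sigma^2$.

Adding a constant preserves monotonicity, so $\eta_K$ is at most the variance of $\Q-h\circ\Z$ under $\mu_K$, for every $h$ in \eqref{eq:eta}. Taking expectations and then the infimum over $h$ gives $\Ex[\eta_K]\le(1-1/K)\eta$. The law of total variance concludes the proof.
\end{proof}

\begin{remark}
The score can also be a low-fidelity model having correlation $\rho$ with $\Q$. Affine functions are monotone, so $\eta\le(1-\rho^2)\sigma^2$. Proposition \ref{pro:K} then describes a multifidelity estimator with $K$ low-fidelity and $N$ high-fidelity evaluations, which benefits from any monotone relation between the two models.
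\end{remark}

\section{Lower bounds}\label{sec:lower}

By an \emph{algorithm} we mean any measurable randomized procedure that evaluates the model at no more than $N$ points and returns an estimate of $q$. It may be adaptive, nonlinear and biased. Let $\mu=\mathcal U([0,1]^d)$ and $\Z(x)=x_1$. For $0\le\eta_0\le\sigma_0^2$, the \emph{risk} of an algorithm is the supremum of its mean squared error over the models with $\sigma\le\sigma_0$ and $\eta\le\eta_0$.

The arguments in this section are classical, and we include them to verify that they apply to this class. They use Bakhvalov's averaging method \cite{Bak59} and the prior of Hodges and Lehmann \cite{HoL50}. The constant $(1+\sqrt N)^{-2}$ is the one found by Math\'e \cite{Mat95} for the unit ball of $L^2$, and the orders $N^{-3}$ and $N^{-2}$ for monotone functions go back to \cite{Nov92}; see also \cite{BBV22}.

\begin{proposition}\label{pro:lower}
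The following statements hold.
\begin{enumerate}
\item Every algorithm has risk at least $\max\{\eta_0/(1+\sqrt N)^2,\ \sigma_0^2/(86N^3)\}$.
\item If the evaluation points do not depend on the observed values, then the risk is at least $\sigma_0^2/(3(N+1)^2)$.
\item If $\mu$ is only accessible through $K$ independent samples, and the supremum defining the risk is also taken over $\mu$, then the risk is at least $\sigma_0^2/(1+\sqrt K)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we draw the problem at random and condition on the internal randomness of the algorithm. The risk is then at least the expected posterior variance of $q$. We use the following fact \cite{HoL50}: if $p\sim\mathrm{Beta}(\sqrt m/2,\sqrt m/2)$, then the expected posterior variance of $2p$ after $m$ Bernoulli trials with parameter $p$ is $(1+\sqrt m)^{-2}$.

For the first bound in (i), cut the cube into $M>N$ slabs of equal volume, and draw $p$ as above with $m=N$. On slab $i$ let $\Q=\sqrt{\eta_0}\,\xi_i$, where, given $p$, the signs $\xi_i$ are independent and equal to $1$ with probability $p$. These models satisfy $\eta\le\sigma^2\le\eta_0$. Revealing more signs if necessary, we may assume that exactly $N$ are observed. Given $p$, they form $N$ independent trials, and the unobserved signs are independent of them. Thus $\Ex[q\mid p,\text{data}]$ is the sum of $\sqrt{\eta_0}(1-N/M)(2p-1)$ and a function of the data. The expected posterior variance of $q$ is therefore at least $\eta_0(1-N/M)^2/(1+\sqrt N)^2$, and we let $M\to\infty$.

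For the second bound, cut $[0,1]$ into $2N$ equal intervals. Let $\phi_i$ be the tent function with slopes $\pm1$ supported on interval $i$, whose integral is $1/(16N^2)$. With independent fair signs $\xi_i$, set
\[
\Q(x)=\sqrt3\,\sigma_0\Big(x_1+\sum_{i=1}^{2N}\xi_i\phi_i(x_1)\Big).
\]
This is a nondecreasing $\sqrt{12}\sigma_0$-Lipschitz function of $x_1$, so $\eta=0$ and $\sigma\le\sigma_0$. At least $N$ signs remain unobserved, and the posterior variance is at least $3\sigma_0^2N/(16N^2)^2\ge\sigma_0^2/(86N^3)$.

For (ii), let $\Q(x)=2\sigma_0\one_{\{x_1>t\}}$ with $t$ uniform in $(0,1)$. The first coordinates of the evaluation points cut $(0,1)$ into gaps of lengths $\gamma_0,\dots,\gamma_N$, which are independent of $t$. The data only reveal which gap contains $t$. Hence the expected posterior variance is $\sigma_0^2\sum_i\gamma_i^3/3\ge\sigma_0^2/(3(N+1)^2)$.

For (iii), let $\Q(x)=2\sigma_0x_1$, and let $\mu$ put mass $p$ on $(1,0,\dots,0)$ and mass $1-p$ on the origin. Then $\eta=0$, $\sigma\le\sigma_0$ and $q=2\sigma_0p$, and we apply the above fact with $m=K$.
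\end{proof}

\begin{corollary}
Up to universal constant factors, the smallest risk of any algorithm is
\[
\frac{\eta_0}N+\frac{\sigma_0^2}{N^3}.
\]
It is $\eta_0/N+\sigma_0^2/N^2$ for nonadaptive algorithms, and $\sigma_0^2/K+\eta_0/N+\sigma_0^2/N^3$ in the setting of Proposition \ref{pro:lower}(iii). Moreover, for known $\mu$, the smallest risk is $(1+o(1))\eta_0/N$ as $N^2\eta_0/\sigma_0^2\to\infty$.
\end{corollary}
\begin{proof}
The lower bounds follow from Proposition \ref{pro:lower}, whose part (i) also applies in the two restricted settings. The upper bounds are Theorem \ref{thm:main}, Corollary \ref{cor:fixed} and Proposition \ref{pro:K} with $\delta=1/2$. For the last claim, note that $N\to\infty$ because $\eta_0\le\sigma_0^2$, and take $\delta=(\sigma_0^2/(N^2\eta_0))^{1/4}$ in Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
All the models $\pm\sqrt{\eta_0}$ in the first part of the proof of Proposition \ref{pro:lower} have loss $\epl=2\eta_0$ for the same NeurAM, namely $\E(x)=x_1$, $\D(z)=(z,0,\dots,0)$ and $\S=0$. Hence no algorithm can improve the leading term $\epl/(2N)$ in \eqref{eq:mainloss}, even with full knowledge of the trained networks.
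\end{remark}

\section{Conclusion}\label{sec:conclusion}

The contribution of the NeurAM loss to the variance of a proportionally allocated stratified estimator does not grow with the number of strata. With graded strata and one pilot stage, the variance has the optimal order $\eta/N+\sigma^2/N^3$ for every square-integrable model, where $\eta$ only measures how well the score orders the inputs. Estimating the latent distribution adds the unavoidable term $\sigma^2/K$ and no bias.

As in \cite{GSZ25}, the trained networks are regarded as given, and the training samples are not counted in the budget. Our results are theoretical, and the constant $C\approx1.3\cdot10^6$ in Theorem \ref{thm:main} has not been optimized. For moderate budgets, Corollaries \ref{cor:exact} and \ref{cor:fixed} therefore give the better numerical guarantees. We leave open the sharp constant of the $N^{-3}$ term and its optimal dependence on $\delta$.

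\end{document}
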